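\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the local asymptotics behind the focussed information criterion in spatial lag models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Variable selection in spatial lag models by the focussed information criterion (FIC) rests on a theorem of Pandhare, Kappara and Mukhopadhyay. It gives the limiting distributions of the score and of the maximum likelihood estimator in every locally misspecified subset model. We give a short, self-contained proof. After a change of parameter, the likelihood equations say exactly that the score equals a matrix times the estimation error. One Gaussian integral gives the limit of the score, and Chebyshev's inequality gives the limit of the matrix. Contiguity, central limit theorems for dependent variables and uniform laws of large numbers are not needed. The proof uses a condition on the weight matrix that is absent from the original statement. We show that the conclusion of the theorem implies this condition, so that no valid case is lost.
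\end{abstract}

\section{Introduction}

The spatial lag model (SLM) is a standard tool in economics, geography and public health for responses that are influenced by their neighbors. Which covariates should enter such a model depends on the quantity one wishes to estimate. The focussed information criterion (FIC) of \citet{CH03} accordingly ranks models by the asymptotic risk for that quantity, computed in the local misspecification framework of \citet{HC03}. A recent review is \citet{CH26}. The criterion was brought to the SLM by \citet{PKM}, hereafter PKM. Their Theorem 1, from which their other results are derived, gives the limiting distributions of the score and of the maximum likelihood estimator (MLE) in each subset model.

The argument in PKM invokes the central limit theorem of \citet{Smith} for random fields, local asymptotic normality and Le Cam's lemmas. The asymptotic linearity of the MLE is attributed there to regularity of the likelihood and is not derived. For a correctly specified model, the standard derivation is that of \citet{Lee04}. It proves consistency through uniform convergence and an identification argument, controls the Hessian, and applies the martingale-based central limit theorem of \citet{KP01}. Weight matrices with unbounded column sums have been treated by \citet{PY21} and \citet{LYY23}. Closest to our approach, \citet{LXL22} used the reparametrization of \citet{Olsen} to make the log-likelihood concave, and deduced consistency without a compact parameter space. In a related vein, \citet{HM18} used the single peak of the profile likelihood to express the distribution of the MLE through that of a quadratic form.

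Our aim is to prove Theorem 1 of PKM from first principles. We use a centred form of Olsen's parameter, denoted by $h$. In it, the gradient of the log-likelihood is exactly $\Delta-M(h)h$, where $\Delta$ is the normalized score and $M(h)-M(0)$ \emph{does not depend on the data}. Thus only $\Delta$ and $M(0)$ have to be studied. Both are quadratic polynomials in a Gaussian vector, and misspecification merely shifts the mean of that vector by a bounded amount. Their limits can therefore be computed directly under the misspecified law. Besides Olsen's change of parameter, we borrow two classical devices. One is the diagonalization of a Gaussian quadratic form, whose asymptotic normality is governed by its largest eigenvalue and its fourth moment \citep[see][]{deJong}. The other is to trap a maximizer in a ball by examining the boundary, as in \citet{FK85}.

Section \ref{sec2} sets out the model and states the main theorem, together with the necessity of our condition on the weights. Section \ref{sec3} deduces the limit of the estimated focus, and Section \ref{sec4} concludes. Assumptions are discussed in Appendix \ref{AppA} and proofs are given in Appendix \ref{AppB}. The whole proof of the main theorem is Appendix \ref{B1}.

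\section{Subset models and local asymptotics}\label{sec2}

\subsection{The model and its likelihood}

The SLM for an $n\times1$ response $Y$ is
\begin{equation*}
Y=\rho WY+X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n).
\end{equation*}
The $n\times n$ weight matrix $W$ and the $n\times p$ design matrix $X$ are non-random, and $p$ is fixed as $n\to\infty$. The log-likelihood of $\theta=(\rho,\sigma^2,\beta)$ is
\begin{equation}\label{lik}
L(\theta)=-\frac n2\log(2\pi\sigma^2)+\log\det(I_n-\rho W)-\frac{\|Y-\rho WY-X\beta\|^2}{2\sigma^2}.
\end{equation}
Throughout, tuples are read as column vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{The subset models}

The subset model $\cS\subseteq\{1,\dots,p\}$ imposes $\beta_j=0$ for $j\notin\cS$. Let $\Pi_\cS$ be the $|\cS|\times p$ matrix that selects the coordinates in $\cS$, and put $P_\cS=\operatorname{diag}(I_2,\Pi_\cS)$. The parameter of the subset model is $\theta_\cS=P_\cS\theta$, and its MLE is denoted by $\hat\theta_\cS$.

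The main setting of PKM is that $W$ has real eigenvalues, which is Assumption \ref{A2}(a) below. There $\hat\theta_\cS$ is any global maximizer of \eqref{lik} in the subset model. PKM also offer the alternative that $W$ is row normalized, which is Assumption \ref{A2}(b). There, following their Appendix A, we let $\hat\theta_\cS$ be any consistent root of the likelihood equations. As a supplement, Proposition \ref{P1} shows that the global maximizer is such a root.

\subsection{Local misspecification and the limit theorem}

Fix a null value $\theta_0=(\rho_0,\sigma_0^2,\beta_0)$. The data are generated at $\theta_n=(\rho_0,\sigma_0^2,\beta_n)$, where
\begin{equation}\label{local}
\delta_n=n^{1/2}(\beta_n-\beta_0)\longrightarrow\delta\in\mathbb R^p .
\end{equation}
PKM take $\beta_0=0$. We allow any $\beta_0$ and consider the subsets $\cS$ that contain its support. When $\beta_0=0$, these are all the subsets.

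Let $U_n=(U_{n,\rho},U_{n,\sigma^2},U_{n,\beta})$ be the gradient of $L$ at $\theta_0$. Let $\I_n=n^{-1}\operatorname{Var}_{\theta_0}(U_n)$, and let $\I=\lim\I_n$ be the Fisher information, partitioned according to $(\rho,\sigma^2,\beta)$. Define
\begin{equation*}
\I_\cS=P_\cS\I P_\cS^\top,\qquad
C_\cS=\begin{pmatrix}\I_{\rho,\beta}\\ O_{1\times p}\\ \Pi_\cS\I_{\beta,\beta}\end{pmatrix},\qquad
m_\cS=\I_\cS^{-1}C_\cS .
\end{equation*}

\begin{theorem}\label{T1}
Suppose that \eqref{local} and the assumptions of Appendix \ref{AppA} hold, and let $\cS$ contain the support of $\beta_0$. Then $\hat\theta_\cS$ exists with probability tending to one, and
\begin{enumerate}
\item $n^{-1/2}P_\cS U_n\xrightarrow{d}N_{|\cS|+2}\left(C_\cS\delta,\ \I_\cS\right)$,
\item $n^{1/2}\bigl(\hat\theta_\cS-P_\cS\theta_0\bigr)\xrightarrow{d}N_{|\cS|+2}\left(m_\cS\delta,\ \I_\cS^{-1}\right)$.
\end{enumerate}
\end{theorem}

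\begin{remark}
The case $\beta_0=0$ is Theorem 1 of PKM. Indeed, Equation \eqref{info} below then gives $\I_{\rho,\beta}=0$ as well as $\I_{\sigma^2,\beta}=0$. Hence $\I_\cS$ is block diagonal, and the three blocks of $m_\cS$ are $0$, $0$ and $(\Pi_\cS\I_{\beta,\beta}\Pi_\cS^\top)^{-1}\Pi_\cS\I_{\beta,\beta}$. These are the values of the matrices $m_{\cS,\rho}$, $m_{\cS,\sigma^2}$ and $m_{\cS,\beta_\cS}$ of PKM.
\end{remark}

The only hypothesis that PKM neither state nor presuppose is Assumption \ref{A4}, namely $\|W(I_n-\rho_0W)^{-1}\|=o(n^{1/2})$. The next theorem shows that the conclusion is false whenever this hypothesis fails. Appendix \ref{AppA} contains an example in which it does fail.

\begin{theorem}\label{T2}
Suppose that \eqref{local} and Assumptions \ref{A2} and \ref{A3} hold. If $n^{-1/2}U_{n,\rho}$ has a normal limiting distribution, then Assumption \ref{A4} holds.
\end{theorem}

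\section{Consequences for the spatial FIC}\label{sec3}

Let $\mu_W$ be a continuously differentiable focus function with values in $\mathbb R^k$. Since it may depend on $n$ through $W$, we assume that its Jacobian tends to a fixed matrix $J$ along every parameter sequence that tends to $\theta_0$. This is automatic if $\mu_W$ does not depend on $n$. Write $J_\beta$ for the last $p$ columns of $J$, and put
\begin{equation*}
J_\cS=JP_\cS^\top,\qquad V_\cS=J_\cS\I_\cS^{-1}J_\cS^\top,\qquad \hat\mu_{W,\cS}=\mu_W(P_\cS^\top\hat\theta_\cS).
\end{equation*}

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T1},
\begin{align*}
n^{1/2}\left(\hat\mu_{W,\cS}-\mu_W(\theta_0)\right)&\xrightarrow{d}N_k\left(J_\cS m_\cS\delta,\ V_\cS\right),\\
n^{1/2}\left(\hat\mu_{W,\cS}-\mu_W(\theta_n)\right)&\xrightarrow{d}N_k\left((J_\cS m_\cS-J_\beta)\delta,\ V_\cS\right).
\end{align*}
In the wide model $\cS=\{1,\dots,p\}$, we have $n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}N_p(\delta,\I^{\beta,\beta})$, where $\I^{\beta,\beta}$ is the $\beta$ block of $\I^{-1}$.
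\end{theorem}

The risk to be estimated by the FIC is therefore $\|(J_\cS m_\cS-J_\beta)\delta\|^2+\Tr V_\cS$.

\begin{remark}
The last assertion is Theorem 3 of PKM. Their Theorem 2 pairs the centring $\mu_W(\theta_n)$ with the mean $J_\cS m_\cS\delta$. With that centring the term $-J_\beta\delta$ is needed, as in \citet{CH03}. For example, the wide model estimates the focus $\beta$ without asymptotic bias.
\end{remark}

\section{Concluding remarks and future directions}\label{sec4}

We have derived the local asymptotics of the Gaussian SLM from an exact form of the likelihood equations, under a condition on the weights that is both necessary and sufficient. Normality of the errors is used only to find the limits of $\Delta$ and $M(0)$. An extension to quasi-likelihood estimation would therefore require only substitutes for these two limits. In models with spatially correlated errors, the residual contains products of parameters that our change of parameter does not remove. We leave such models open.

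\appendix
\section{Appendix: Assumptions and discussion}\label{AppA}

Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $W$. The matrix $G=W(I_n-\rho_0W)^{-1}$ has eigenvalues $g_i=\omega_i/(1-\rho_0\omega_i)$. The parameters $\sigma^2>0$ and $\beta$ are unrestricted, and $\rho_0$ belongs to the range of $\rho$ specified below.

\begin{assumption}\label{A1}
The diagonal of $W$ is zero.
\end{assumption}

\begin{assumption}\label{A2}
One of the following holds for all $n$.
\begin{enumerate}
\item[(a)] The $\omega_i$ are real, and $\rho$ ranges over the interval $(1/\omega_{\min},1/\omega_{\max})$ on which every $1-\rho\omega_i$ is positive.
\item[(b)] $W$ has non-negative entries and unit row sums, and $\rho$ ranges over $(-1,1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A3}
$\I_n$ converges to a positive definite matrix $\I$.
\end{assumption}

\begin{assumption}\label{A4}
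$\|G\|=o(n^{1/2})$.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are those of PKM, and we need the former only for Proposition \ref{P1}. Assumption \ref{A3} is presupposed by their theorem, whose limits involve $\I$ and its inverse. It makes their rank condition on $X$ redundant. Assumption \ref{A4} holds, with $\|G\|=O(1)$, under the usual condition that $W$ and $(I_n-\rho_0W)^{-1}$ have bounded absolute row and column sums.

We have corrected two misprints. PKM print the left endpoint in (a) as $-1/\omega_{\min}$, which would make the interval empty for non-negative $W$. They also write $\beta_n-\beta_0=o(n^{-1/2}\delta)$, whereas their bias formulas correspond to \eqref{local}. A perturbation of order $o(n^{-1/2})$ is the case $\delta=0$ of \eqref{local}.

Assumption \ref{A4} does not follow from the others. Take the row normalized star, with $w_{j1}=1$ and $w_{1j}=1/(n-1)$ for $j\ge2$ and all other weights zero. Its eigenvalues are $\pm1$ and $0$. Let $X$ be a column of ones and let $\theta_0=(0,1,0)$. Then Assumptions \ref{A1}, \ref{A2}(a), \ref{A2}(b) and \ref{A3} all hold, with $\I=\operatorname{diag}(1,1/2,1)$. However,
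\begin{equation*}
n^{-1/2}U_{n,\rho}=n^{-1/2}Y^\top WY=\frac{n}{n-1}\,y_1\,n^{-1/2}\sum_{j\ge2}y_j\xrightarrow{d}\xi_1(\xi_2+\delta),
\end{equation*}
where $\xi_1$ and $\xi_2$ are independent standard normal variables. This limit is not normal.

The following supplement is of interest only when $W$ has non-real eigenvalues. None of the three theorems depends on it.

\begin{proposition}\label{P1}
In the setting of Theorem \ref{T1} with Assumption \ref{A2}(b), the likelihood of the subset model attains its supremum with probability tending to one, and any global maximizer is a consistent root.
\end{proposition}

\section{Appendix: Proofs}\label{AppB}

Dividing $Y$ and $X$ by $\sigma_0$ only rescales the parameter $\sigma^2$, so we take $\sigma_0=1$. Probabilities are computed under $\theta_n$ unless stated otherwise. The labels (a) and (b) refer to Assumption \ref{A2}.

\subsection{Proof of Theorem \ref{T1}}\label{B1}

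\paragraph{Step 1: the likelihood equations.}
Put $Z=Y-\rho_0WY-X\beta_0$. Define a new parameter $h$, an $n\times(p+2)$ matrix $D$ and non-random vectors $a_i$ by
\begin{gather*}
h=\frac{n^{1/2}}{\sigma}\bigl(\rho-\rho_0,\ 2(\sigma-1),\ \beta-\beta_0\bigr),\\
D=n^{-1/2}\left[\,WY\quad Z/2\quad X\,\right],\qquad a_i=n^{-1/2}(g_i,\ 1/2,\ 0).
\end{gather*}
The map $\theta\mapsto n^{-1/2}h$ is a diffeomorphism onto its image and does not depend on $n$. It sends $\theta_0$ to $0$, with derivative the identity. Substitution gives
\begin{equation}\label{subst}
Z-Dh=\frac{Y-\rho WY-X\beta}{\sigma},\qquad 1-a_i^\top h=\frac{1-\rho\omega_i}{\sigma(1-\rho_0\omega_i)} .
\end{equation}
Up to a constant, \eqref{lik} is therefore
\begin{equation*}
\ell(h)=\sum_i\log|1-a_i^\top h|-\tfrac12\|Z-Dh\|^2 .
\end{equation*}
Any non-real $a_i$ occur in conjugate pairs. Differentiating and using $1/(1-x)=1+x/(1-x)$, we obtain the exact identity
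\begin{equation}\label{key}
\nabla\ell(h)=\Delta-M(h)h,\qquad M(h)=D^\top D+\sum_i\frac{a_ia_i^\top}{1-a_i^\top h},
\end{equation}
where $\Delta=D^\top Z-\sum_ia_i=\nabla\ell(0)=n^{-1/2}U_n$.

\paragraph{Step 2: the limits of $\Delta$ and $M(0)$.}
Fix $t=(t_1,t_2,t_3)\in\mathbb R\times\mathbb R\times\mathbb R^p$. Since $WY=G(Z+X\beta_0)$, we have $Dt=AZ+b$, where
\begin{equation*}
A=n^{-1/2}(t_1G+t_2I_n/2),\qquad b=n^{-1/2}(t_1GX\beta_0+Xt_3).
\end{equation*}
The eigenvalues of $A$ are the numbers $a_i^\top t$. With $B=(A+A^\top)/2$, it follows that
\begin{equation*}
t^\top\Delta=Z^\top BZ-\Tr B+b^\top Z,\qquad t^\top M(0)t=\|AZ+b\|^2+\Tr A^2 .
\end{equation*}
Under $\theta_0$ the vector $Z$ is standard normal, and the variance of $t^\top\Delta$ is
\begin{equation}\label{info}
t^\top\I_nt=2\Tr B^2+\|b\|^2=\|A\|_F^2+\|b\|^2+\Tr A^2 .
\end{equation}
Under $\theta_n$ we have $Z=\epsilon+v$ with $v=n^{-1/2}X\delta_n$. The pair $(A,b)$ that belongs to the vector $d_n=(0,0,\delta_n)$ is $(0,v)$. Polarizing \eqref{info} thus gives $b^\top v=t^\top\I_nd_n$ and $\|v\|^2=d_n^\top\I_nd_n=O(1)$. In the same way, $\I_{\sigma^2,\beta}=0$.

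Next, $\sum_i\|a_i\|^2=O(1)$. In case (a) this holds because $\sum_i|a_i^\top t|^2=\Tr A^2\le t^\top\I_nt$ for every $t$, and in case (b) because $|g_i|\le1/(1-|\rho_0|)$. Hence $\Tr A^2$ is bounded, and by \eqref{info} so are $\|A\|_F$ and $\|b\|$. Assumption \ref{A4} adds that $\|B\|\le\|A\|\to0$ and $\max_i\|a_i\|\to0$.

Take an orthonormal eigenbasis of $B$, with eigenvalues $\lambda_j$. Let $\xi_j$ and $c_j$ be the coordinates of $\epsilon$ and $b+2Bv$ in this basis. The $\xi_j$ are independent standard normal variables, and
\begin{equation*}
t^\top\Delta=b^\top v+v^\top Bv+\sum_j\left\{\lambda_j(\xi_j^2-1)+c_j\xi_j\right\}.
\end{equation*}
For $2|s|\,\|B\|<1$, a one-dimensional Gaussian integral gives
\begin{equation}\label{mgf}
\log Ee^{st^\top\Delta}=s(b^\top v+v^\top Bv)+\sum_j\left\{-\tfrac12\log(1-2s\lambda_j)-s\lambda_j+\frac{s^2c_j^2}{2(1-2s\lambda_j)}\right\}.
\end{equation}
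Fix $s$. Since $\|B\|\to0$, the $j$th summand is $(1+o(1))s^2(\lambda_j^2+c_j^2/2)$ uniformly in $j$, while $v^\top Bv\to0$ and $\sum_jc_j^2=\|b\|^2+o(1)$. By \eqref{info}, the expression \eqref{mgf} tends to $s\,t^\top\I d+s^2t^\top\I t/2$, where $d=(0,0,\delta)$. Convergence of moment generating functions yields $\Delta\xrightarrow{d}N_{p+2}(\I d,\I)$. As $P_\cS\I d=C_\cS\delta$, this proves the first statement.

The variable $\|AZ+b\|^2$ has mean $\|A\|_F^2+\|b+Av\|^2$ and variance
\begin{equation*}
2\|A^\top A\|_F^2+4\|A^\top(b+Av)\|^2=O(\|A\|^2)\to0 .
\end{equation*}
By Chebyshev's inequality,
\begin{equation}\label{lln}
\|Dt\|^2=\|A\|_F^2+\|b\|^2+o_P(1).
\end{equation}
Comparison with \eqref{info} shows that the symmetric matrix $M(0)$ tends to $\I$ in probability.

\paragraph{Step 3: the estimator.}
The subset model sets to zero the coordinates of $h$ that belong to the omitted covariates. Delete these coordinates throughout. Then \eqref{key} remains valid, with $\Delta\xrightarrow{d}N(C_\cS\delta,\I_\cS)$ and $M(0)\to\I_\cS$ in probability.

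Let $r_n\to\infty$ be any sequence with $\eta_n=r_n\max_i\|a_i\|\to0$. Then $r_n=o(n^{1/2})$, and $|a_i^\top h|\le\eta_n$ on the ball $\|h\|\le r_n$. For large $n$ this ball therefore lies in the parameter space, and on it
\begin{equation*}
\|M(h)-M(0)\|\le\frac{\eta_n}{1-\eta_n}\sum_i\|a_i\|^2\to0 .
\end{equation*}
Since $\Delta=O_P(1)$ and $\I_\cS$ is positive definite, with probability tending to one
\begin{equation*}
h^\top\nabla\ell(h)=h^\top\Delta-h^\top M(h)h<0\qquad\text{whenever }\|h\|=r_n .
\end{equation*}
The maximum of $\ell$ over the ball is then attained in the interior, so a consistent root exists.

Moreover, the MLE $\hat h$ is a root inside the ball with probability tending to one. In case (a), $\ell$ is concave on the convex set where all $a_i^\top h<1$, and this set contains the parameter space by \eqref{subst}. Hence $\ell$ keeps decreasing along each ray after leaving the ball, and its global maximizers are its maximizers over the ball. In case (b), $\max_i\|a_i\|=O(n^{-1/2})$, so every $r_n\to\infty$ with $r_n=o(n^{1/2})$ is allowed. A consistent root has $\hat h=o_P(n^{1/2})$, so we can choose such an $r_n$ with $P(\|\hat h\|<r_n)\to1$.

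In both cases \eqref{key} gives
\begin{equation*}
\hat h=M(\hat h)^{-1}\Delta=\I_\cS^{-1}\Delta+o_P(1)\xrightarrow{d}N_{|\cS|+2}\left(m_\cS\delta,\ \I_\cS^{-1}\right).
\end{equation*}
The change of parameter has derivative the identity at $\theta_0$, so $n^{1/2}(\hat\theta_\cS-P_\cS\theta_0)=\hat h+o_P(1)$. This proves the second statement. \qed

\subsection{Proof of Theorem \ref{T2}}

Take $t=(1,0,0)$ in Step 2, so that $A=n^{-1/2}G$. Formula \eqref{mgf} and the boundedness of $\|A\|_F$, $\|b\|$, $\|v\|$ and $\sum_i\|a_i\|^2$ were obtained without Assumption \ref{A4}. They show that the moment generating functions of $t^\top\Delta$ are uniformly bounded near $s=0$. All moments therefore converge to those of the normal limit. By \eqref{mgf}, the fourth cumulant is $48\sum_j(\lambda_j^4+\lambda_j^2c_j^2)\ge48\|B\|^4$. It tends to zero, so $\|B\|\to0$.

The eigenvalues $\alpha_i$ of $A$ tend to zero uniformly. This is clear in case (b). In case (a), a real unit eigenvector $u$ gives $|\alpha_i|=|u^\top Bu|\le\|B\|$. Since $\sum_i|\alpha_i|^2=O(1)$, we get $\Tr A^4\to0$. Substituting $A^\top=2B-A$,
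\begin{equation*}
\|A\|^4\le\Tr(A^\top AA^\top A)=\Tr A^4-4\Tr(BA^3)+4\Tr(BABA)\to0,
\end{equation*}
because $\|B\|\to0$ and $\|A\|_F$ is bounded. \qed

\subsection{Proof of Theorem \ref{T3}}

The mean value theorem, applied to each coordinate of $\mu_W$, gives
\begin{equation*}
n^{1/2}(\hat\mu_{W,\cS}-\mu_W(\theta_0))=J_\cS\,n^{1/2}(\hat\theta_\cS-P_\cS\theta_0)+o_P(1)
\end{equation*}
and $n^{1/2}(\mu_W(\theta_n)-\mu_W(\theta_0))\to J_\beta\delta$. Both limits now follow from Theorem \ref{T1}. In the wide model, $m_\cS\delta=\I^{-1}\I d=(0,0,\delta)$. \qed

\subsection{Proof of the supplementary Proposition \ref{P1}}

We use three classical facts. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of $A$ by $\|A\|_F^2$. Pringsheim's theorem says that a power series with non-negative coefficients and finite positive radius of convergence is singular at the positive point of its circle of convergence \citep[Theorem IV.6]{FS}. Finally, the transform $F(z)=\int(z-\omega)^{-1}d\nu(\omega)$ of a compactly supported finite measure satisfies $\partial F/\partial\bar z=\pi\nu$ in the sense of distributions.

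Form $A$ and $b$ with $t=h$, and put $\alpha_i=a_i^\top h$ and $K(h)=\|A\|_F^2+\|b\|^2$. As $\Tr A^2\le\|A\|_F^2$, Equation \eqref{info} gives $K(h)\ge h^\top\I_nh/2$. The inequality $\log x\le x-1$ implies
\begin{equation*}
2\log|1-\alpha|+2\re\alpha\le|\alpha|^2-(|1-\alpha|-1)^2 .
\end{equation*}
Both sides of \eqref{lln} are quadratic forms in a fixed number of variables. Hence, uniformly in $h$,
\begin{gather*}
\ell(h)-\ell(0)\le h^\top\Delta+o_P(1)\|h\|^2-\tfrac12R(h),\\
R(h)=\Bigl\{K(h)-\sum_i|\alpha_i|^2\Bigr\}+\sum_i(|1-\alpha_i|-1)^2 .
\end{gather*}
Both terms of $R$ are non-random and non-negative. It suffices to show that, for each $\varepsilon>0$, the ratio $R(h)/\|h\|^2$ stays bounded away from zero as $n\to\infty$ over parameters with $\|h\|\ge\varepsilon n^{1/2}$. Then $\ell(h)<\ell(0)$ for all such $h$ with probability tending to one, and for small $\varepsilon$ the remaining ball is a compact subset of the parameter space.

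Suppose instead that $R(h)=o(\|h\|^2)$ along a subsequence of such parameters. Then eventually $c\|h\|^2\le\sum_i|\alpha_i|^2\le2R(h)+8n$ for some $c>0$. Thus $\|h\|^2=O(n)$, and $1/\sigma$ is bounded. Along a further subsequence, $1/\sigma\to\kappa\ge0$, $\rho\to\rho_1\in[-1,1]$, and the empirical distribution of the $\omega_i$ converges weakly to a measure $\nu$ on the closed unit disc. Let $\Gamma$ be the support of $\nu$. By \eqref{subst}, the function $f(\omega)=\kappa(1-\rho_1\omega)/(1-\rho_0\omega)$ satisfies $|f|=1$ on $\Gamma$ and $\int|1-f|^2d\nu\ge c\varepsilon^2$. So $f$ is not identically $\kappa$ on $\Gamma$, which forces $\rho_1\ne\rho_0$ and $q=\int|\omega|^2d\nu>0$.

The moments $\tau_k=\int\omega^kd\nu=\lim n^{-1}\Tr W^k$ are non-negative, and $\tau_1=0$ by Assumption \ref{A1}. Integrating the relation $\kappa^2|1-\rho_1\omega|^2=|1-\rho_0\omega|^2$ gives $\kappa^2(1+\rho_1^2q)=1+\rho_0^2q$. Eliminating $\kappa$ from the same relation and dividing by $\rho_1-\rho_0$, we find
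\begin{equation}\label{curve}
2(1-\rho_0\rho_1q)\re\omega=(\rho_0+\rho_1)(|\omega|^2-q),\qquad\omega\in\Gamma .
\end{equation}
No real $x$ with $q^{1/2}\le|x|\le1$ solves this equation, since
\begin{equation*}
2(1-\rho_0\rho_1q)|x|>2(1-q)|x|\ge2(x^2-q).
\end{equation*}
As $\Gamma$ is compact, there is an $r\in(0,q^{1/2})$ such that $\Gamma$ has no real point of modulus at least $r$. By \eqref{curve}, $\Gamma$ has area zero, and it meets each circle about the origin at most once in each of the upper and lower half planes. Hence $\{|z|>r'\}\setminus\Gamma$ is connected for every $r'\ge r$: one can move along such a circle to the real axis, and then outwards.

The transform $F$ is analytic off $\Gamma$ and equals $\sum_{k\ge0}\tau_kz^{-k-1}$ for $|z|>1$. Since $F$ is analytic near every point of $[r,\infty)$, Pringsheim's theorem shows that the series converges for $|z|>r$. By connectedness, it equals $F$ almost everywhere in that region. Thus $\nu=\pi^{-1}\partial F/\partial\bar z$ vanishes there, and $q\le r^2$. This contradicts the choice of $r$. \qed

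\end{document}
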